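# The Regret of CUSUM in Bayesian Quickest Change Detection: A Sharp Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal of an independent sequence changes from $\pi_0$ to $\pi_1$ at a geometric time $\tau_a$ with survival exponent $\varrho$. A stopping time $\tau$ is charged

$$\mathsf E[(\tau-\tau_a)_+ +\kappa(\tau-\tau_a)_-].$$

Cooper and Meyn showed that the best CUSUM increment, to first order as $\kappa\to\infty$, is the log likelihood ratio plus $\varrho$. We ask how much this rule can lose against the optimal policy.

Under the usual conditions of renewal theory, the loss converges to a limit strictly below

$$\frac{1-\gamma}{D(\pi_1\|\pi_0)+\varrho},$$

where $\gamma$ is Euler's constant. The constant $1-\gamma=0.4227\ldots$ is best possible. The proof bounds the loss by the subentropy of the posterior distribution of the change time.

With no moment or lattice condition, and for every $\kappa$ and $\varrho$, the loss is less than $4/h^2$, where $h$ is the Hellinger distance between $\pi_0$ and $\pi_1$. Finally, the limiting loss is always positive, but adding a telescoping function of finitely many observations to the increment makes it arbitrarily small.

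## 1 Introduction

In quickest change detection (QCD), observations $Y_1,Y_2,\dots$ arrive one at a time, and their law changes at an unobserved time $\tau_a$. A *policy* is an almost surely finite stopping time $\tau\ge0$ of the observations. The CUSUM policy with increments $\{F_n\}$ and threshold $H\ge0$ is

$$\mathcal X_0=0,\qquad \mathcal X_{n+1}=\max\{0,\mathcal X_n+F_{n+1}\},\qquad \tau=\min\{n\ge0:\mathcal X_n\ge H\}.\tag{1}$$

Cooper and Meyn [1] evaluate a policy by its mean delay plus a multiple of its mean eagerness:

$$J(\tau)=\mathsf{MDD}+\kappa\,\mathsf{MDE}=\mathsf E[(\tau-\tau_a)_+]+\kappa\,\mathsf E[(\tau-\tau_a)_-].\tag{2}$$

They select the increment by a convex program, and write CUSUM\* for (1) with the best threshold.

Consider Shiryaev's model. The observations are conditionally independent, with marginal $\pi_0$ before the change and $\pi_1$ after it, and $\mathsf P\{\tau_a>n\}=e^{-\varrho n}$. The convex program leads to

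$$F^*=L+\varrho,\qquad L=\log(d\pi_1/d\pi_0),$$

whose post-change mean is $m_1=D(\pi_1\|\pi_0)+\varrho$. Let $\bar J^*(\kappa)$ be the cost of CUSUM\* with $F_n=F^*(Y_n)$, and let $J^{\rm opt}(\kappa)$ be the infimum of (2) over all policies. The subject of this paper is the *regret*

$$\mathcal R(\kappa)=\bar J^*(\kappa)-J^{\rm opt}(\kappa).\tag{3}$$

The optimal policy adds up the evidence for all candidate change times, whereas CUSUM keeps only the best candidate. There may be very many plausible candidates, so it is not evident that the regret can be bounded uniformly over models.

**Contributions.** There are three main conclusions.

**1.** *A sharp universal constant.* Let $\Pi$ be the largest posterior probability of any one change time, given the entire observation sequence. Under a second moment condition and a non-arithmetic condition, Propositions 3.1 and 3.3 give

$$0<\lim_{\kappa\to\infty}m_1\mathcal R(\kappa)=\log\mathsf E[\Pi]-\mathsf E[\log\Pi]<1-\gamma .\tag{4}$$

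For large $\kappa$, using CUSUM\* in place of the optimal policy therefore costs less than multiplying $\kappa$ by $e^{1-\gamma}\approx1.53$. Proposition 5.1 shows that $1-\gamma$ cannot be reduced. Proposition 5.2 shows that no such constant exists for Markov observations.

**2.** *A bound for every penalty.* Let $h^2=1-\int\sqrt{d\pi_0\,d\pi_1}$. Without either condition, Proposition 3.4 gives

$$\mathcal R(\kappa)<\frac4{\mathsf E[\Pi]}\le\frac4{h^2}\qquad\text{for all }\kappa>0,\ \varrho>0.\tag{5}$$

The order $1/h^2$ cannot be improved.

**3.** *Optimization beyond first order.* The convex program of [1] is unaffected by adding a telescoping term to the increment. Proposition 4.1 shows that such a term can remove all but an arbitrarily small part of the regret in (4). Memory thus improves CUSUM even when the observations are independent.

**Literature.** CUSUM is due to Page [10], and is exactly optimal for Lorden's minimax criterion [8]. The Bayesian problem was solved by Shiryaev [13]. Tartakovsky and Veeravalli [16] give the asymptotic delay of his rule, including the rate $m_1$ and a renewal-theoretic correction.

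The closest earlier comparisons are between CUSUM and the Shiryaev–Roberts rule, which corresponds to $\varrho\to0$. For Brownian motion, the normalized stationary delays differ asymptotically by $\gamma-\frac12$; see [14], and also Pollak and Siegmund [11]. Gaussian sequences are compared numerically in [9]. Expansions for general i.i.d. models are collected in [12, Section 3], in terms of constants that are evaluated model by model. The limit in (4) follows from the same renewal methods. The new point is that it obeys a sharp bound independent of the model. We know of no earlier bound of the type (4) or (5).

The mean of a maximum-to-sum ratio such as $\Pi$ appears in Yakir and Pollak [17]. Subentropy, and the fact that it is at most $1-\gamma$, come from quantum information theory [6, 3]. We connect it with QCD through Lemma A.1, an analogue of Kac's formula for the maximum of a random walk [7, 15]. The idea of applying cyclic shifts to exponential functionals is from Chaumont, Hobson and Yor [2], who work in continuous time.

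**Organization.** Section 2 represents the posterior by two random walks. The regret bounds are in Section 3, and the improved increments in Section 4. Section 5 contains two examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 The Posterior as a Pair of Random Walks

### 2.1 Notation and basic assumptions

The following conventions hold except in Section 5.2.

- The number of pre-change observations is $N=\tau_a-1$, with $\mathsf P\{N\ge n\}=e^{-\varrho n}$ and $\varrho>0$. We write $p=1-e^{-\varrho}$.
- Given $N$, the $Y_n$ are independent, with law $\pi_0$ for $n\le N$ and $\pi_1$ for $n>N$. These laws are distinct and mutually absolutely continuous.
- Under $\mathsf P_i$ the observations are i.i.d. with law $\pi_i$. The $\sigma$-field generated by $Y_1,\dots,Y_n$ is $\mathcal F_n$.

The next assumption is used only for limits as $\kappa\to\infty$.

**(R)** *Renewal assumption.* $\pi_1(L^2)<\infty$, and the law of $F^*$ under $\pi_1$ is not concentrated on $s\mathbb Z$ for any $s>0$.

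Since $N$ is memoryless, $\mathsf{MDE}=\mathsf P\{\tau\le N\}/p$. Hence

$$J(\tau)+1=\mathsf E[(\tau-N)_+]+K\,\mathsf P\{\tau\le N\},\qquad K=1+\kappa/p.\tag{6}$$

In particular, the results also hold when eagerness is replaced by the probability of false alarm.

Define

$$S_n=\sum_{k=1}^nF^*(Y_k),\qquad A_n=\sum_{k=0}^ne^{-S_k},\qquad R_n=e^{S_n}A_n .$$

The limit $A=\lim A_n$ is finite almost surely, because $\mathsf E_1[e^{-S_n}]=e^{-\varrho n}$. Bayes' rule gives

$$\mathsf P\{N\ge n\mid\mathcal F_n\}=\frac1{1-p+pR_n},\qquad q_k:=\mathsf P\{N=k\mid\mathcal F_\infty\}=\frac{e^{-S_k}}A .\tag{7}$$

Thus $\Pi=\max_kq_k$.

Shiryaev's theorem [13, Section 4.3] states that a threshold rule for $\mathsf P\{\tau_a\le n\mid\mathcal F_n\}$ minimizes (6). By (7), this is a threshold rule for $\log R_n$. The CUSUM statistic is instead $\max_{k\le n}(S_n-S_k)$.

We also use the post-change passage time and its mean,

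$$\sigma(x)=\min\{n\ge0:S_{N+n}-S_N\ge x\},\qquad u(x)=\mathsf E[\sigma(x)].$$

For any policy $\tau$, the time $\sigma(x)$ is independent of the event $\{\tau>N\}$.

### 2.2 The two walks

Viewed from the true change time, the log posterior consists of two paths indexed by $k\ge0$:

$$Z^0_k=S_N-S_{N-k},\qquad Z^1_k=S_N-S_{N+k},$$

with $Z^0_k=-\infty$ for $k>N$. They are independent random walks. A step of $Z^1$ has the law of $-F^*$ under $\pi_1$. A step of $Z^0$ equals $-\infty$ with probability $p$, and otherwise has the law of $F^*$ under $\pi_0$.

The identity $d\pi_1=e^{F^*-\varrho}d\pi_0$ gives a duality. For $i=0,1$ and $f\ge0$,

$$\mathsf E\big[e^{Z^i_n}f(Z^i_1,\dots,Z^i_n)\big]=\mathsf E\big[f(-Z^{1-i}_1,\dots,-Z^{1-i}_n);\ Z^{1-i}_n>-\infty\big].\tag{8}$$

Let $M_i=\max_{k\ge0}Z^i_k$ and $\Sigma_i=\sum_{k\ge0}e^{Z^i_k}$. Then

$$1/q_N=\Sigma_0+\Sigma_1-1,\qquad \Pi=q_N\,e^{M_0\vee M_1}.\tag{9}$$

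Each $e^{Z^i}$ is a nonnegative supermartingale, so

$$\mathsf P\{M_i\ge x\}\le e^{-x}.\tag{10}$$

Let $\mu_i(dx)=\sum_{n\ge1}n^{-1}\mathsf P\{Z^i_n\in dx\}$, restricted to $[0,\infty)$ for $i=0$ and to $(0,\infty)$ for $i=1$. Put $\mu=\mu_0+\mu_1$.

We have $\mathsf E[e^{Z^i_n/2}]=\beta^n$ with $\beta=e^{-\varrho/2}(1-h^2)<1$. Hence $\mu$ has finite mass $|\mu|$ and a finite first moment. Also $\mathsf E[\sqrt{\Sigma_i}]<\infty$, so $\log q_N$ and $\log\Pi$ are integrable.

Define

$$c_0=\mathsf P\{Z^0_k<0\text{ for all }k\ge1\},\qquad c_1=\mathsf P\{Z^1_k\le0\text{ for all }k\ge1\}.$$

The classical formulas of Sparre Andersen and Spitzer ([15], [4, Chapters XII and XVIII]) are

$$c_i=e^{-|\mu_i|},\qquad \mathsf E[M_i]=\int x\,\mu_i(dx),\qquad \mathsf E[e^{-M_i}]=\exp\Big(-\int(1-e^{-x})\,\mu_i(dx)\Big).\tag{11}$$

For the killed walk $Z^0$ these are the generating-function versions, evaluated at $e^{-\varrho}$.

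**Lemma 2.1.** *The constant $c:=\mathsf E[\Pi]$ satisfies $c=c_0c_1=e^{-|\mu|}$ and $c\ge\max\{p,h^2\}$.*

**Proof:** $\mathsf E[\Pi]$ is the probability that $N$ is the smallest maximizer of $q$, which is $c_0c_1$. Next, $c\ge\mathsf E[q_0]=p$. Finally, (8) gives

$$\mathsf P\{Z^0_n\ge0\}+\mathsf P\{Z^1_n>0\}=\mathsf E[1\wedge e^{Z^1_n}]\le\beta^n .$$

Hence $|\mu|\le-\log(1-\beta)$, and $c\ge1-\beta\ge h^2$. ∎

## 3 Regret of CUSUM\*

### 3.1 The limiting regret

For a positive random variable $V$, define the Jensen gap

$$\Delta(V)=\log\mathsf E[V]-\mathsf E[\log V].$$

It is unchanged when $V$ is multiplied by a positive constant.

**Proposition 3.1 (Regret as a Jensen gap).** *Under (R) there is a constant $C$ such that, as $\kappa\to\infty$,*

$$m_1J^{\rm opt}(\kappa)=\log\kappa+C+o(1),\qquad m_1\bar J^*(\kappa)=\log\kappa+C+\Delta(\Pi)+o(1).$$

*Moreover, $\Delta(\Pi)>0$.*

The proof is in Section A.2. Long after the change, the CUSUM statistic lags behind $\log R_n$ by about $-\log\Pi$. A deterministic lag could be absorbed into the threshold, so only its fluctuations cause regret.

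The approximation in [1, Prop. 3.1] contains an additional term $\frac12\log\log\kappa$. For $F=F^*$, it comes from an estimate of order $\sqrt H e^{-H}$ for $\mathsf{MDE}$. That estimate cannot hold in this model, since (18) below gives $\mathsf{MDE}\le e^{-H}/p^2$. Starting the prior at time $0$, as in [1], only multiplies $\mathsf{MDE}$ by $e^{-\varrho}$. The leading term and the convex program of [1] are unaffected.

### 3.2 Subentropy and the universal bound

Let $\xi_0,\xi_1,\dots$ be independent standard exponential variables, independent of everything else. Write $\mathsf E_\xi$ for the average over them alone. The entropy and subentropy of a pmf $q$ are

$$\mathcal H(q)=-\sum_kq_k\log q_k,\qquad \mathcal Q(q)=1-\gamma-\mathsf E_\xi[T\log T],\quad T=\sum_k\xi_kq_k .$$

For finite support, the second definition reduces to [3, eq. (4)] on dividing the $\xi_k$ by their sum. Since $T$ has mean one and is not constant, Jensen's inequality gives $\mathcal Q(q)<1-\gamma$.

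Let $\psi(x)=x/(1-e^{-x})$. This and similar ratios are extended to $x=0$ by continuity.

**Proposition 3.2 (Entropy minus subentropy).** *The posterior (7) satisfies*

$$\mathsf E[\mathcal H(q)-\mathcal Q(q)]=\sum_{n\ge1}\frac1n\,\mathsf E_1\Big[\frac{S_n}{e^{S_n}-1}\Big]=\int\psi\,d\mu .$$

The proof is in Section A.1. The main inequality now follows.

**Proposition 3.3 (Universal bound).** *For all $\pi_0$, $\pi_1$ and $\varrho$,*

$$\Delta(\Pi)=\mathsf E[\mathcal Q(q)]+\mathsf E[M_0\wedge M_1]-\int\Big(1-\frac x{e^x-1}\Big)\mu(dx),\tag{12}$$

*and*

$$\Delta(\Pi)\le\mathsf E[\mathcal Q(q)]-\int\frac{\sinh x-x}{e^x-1}\,\mu(dx)<1-\gamma .\tag{13}$$

**Proof:** We have $\mathsf E[-\log q_N]=\mathsf E[\mathcal H(q)]$. So (9) and Lemma 2.1 give

$$\Delta(\Pi)=-|\mu|+\mathsf E[\mathcal H(q)]-\mathsf E[M_0]-\mathsf E[M_1]+\mathsf E[M_0\wedge M_1].$$

Substitute Proposition 3.2 and (11). Since $\psi(x)-x=x/(e^x-1)$, the result is (12).

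For each $i$, independence together with (10) and (11) gives

$$\begin{aligned}\mathsf E[M_0\wedge M_1]&=\int_0^\infty\mathsf P\{M_0>x\}\,\mathsf P\{M_1>x\}\,dx\\&\le\int_0^\infty e^{-x}\,\mathsf P\{M_i>x\}\,dx=1-\mathsf E[e^{-M_i}]\le\int(1-e^{-x})\,\mu_i(dx).\end{aligned}$$

Average over $i=0,1$ and substitute in (12). The integrand against $\mu$ becomes

$$\frac{1-e^{-x}}2-1+\frac x{e^x-1}=-\frac{\sinh x-x}{e^x-1}\le0 .$$

This proves (13). ∎

As a formal check, not used elsewhere, insert the Brownian values in (12). These are $\mathcal Q=1-\gamma$, $\mu_i(dx)=x^{-1}e^{-x}dx$ and $\mathsf E[M_0\wedge M_1]=\frac12$. The result is $(1-\gamma)+\frac12-2(1-\gamma)=\gamma-\frac12$, the constant recalled in the Introduction.

### 3.3 A bound for every penalty

Proposition 3.1 does not say how large $\kappa$ must be. The next bound needs neither large $\kappa$ nor (R), and it allows $D(\pi_1\|\pi_0)=\infty$.

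**Proposition 3.4 (Non-asymptotic regret).** *For all $\pi_0$, $\pi_1$, $\varrho$ and $\kappa>0$,*

$$\mathcal R(\kappa)\le\frac{3+\log2}{c}<\frac4{h^2}.$$

The proof is in Section A.3. Up to a constant factor, $1/h^2$ is the number of samples needed to distinguish $\pi_0$ from $\pi_1$ with a fixed error probability. It does not grow as the change becomes rare or as false alarms become expensive.

## 4 Optimizing CUSUM Beyond First Order

For functions $F$ of the last $\delta$ observations, the convex program of [1, Prop. 4.1] is

$$\max\ \pi_1(F)\qquad\text{s.t.}\quad\Lambda_0(F)\le\varrho,\quad\pi_0(F)\le0 .$$

Here $\pi_i(F)$ is the stationary mean under $\mathsf P_i$, and $\Lambda_0(F)=\lim n^{-1}\log\mathsf E_0[\exp(F_1+\dots+F_n)]$. The function $F^*$ is a solution when $\varrho\le D(\pi_0\|\pi_1)$.

Let $g_n$ be a bounded function of the last $\delta-1$ observations. As in [1], the window is truncated at the start of the sequence. The increments

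$$F_n=F^*(Y_n)+g_{n-1}-g_n\tag{14}$$

give the same objective and constraint values as $F^*$. This is the non-uniqueness noted in [1, Lemma 5.1]. These increments do not all have the same regret.

**Proposition 4.1 (Vanishing regret with finite memory).** *Suppose that (R) holds, and let $\varepsilon>0$. There is an increment $F$ of the form (14), not depending on $\kappa$, whose CUSUM\* cost satisfies*

$$\limsup_{\kappa\to\infty}\,\big[\bar J^*(\kappa;F)-J^{\rm opt}(\kappa)\big]\le\varepsilon .$$

*One may take a sufficiently large integer $r$, the window length $\delta=r^3+1$, and*

$$g_n=\log(\widehat R_n)\,\mathbf 1\{\widehat R_n\le e^r\},\qquad \widehat R_n=\sum_{k=(n-r^3)_+}^ne^{S_n-S_k}.\tag{15}$$

Since $\Delta(\Pi)>0$, for small $\varepsilon$ this increment is strictly better than $F^*$ at all large $\kappa$.

Near the change, $g$ credits each candidate change time with the evidence for the candidates preceding it. This nearly turns the maximum in CUSUM into a sum. At the alarm, $\widehat R_n$ is large with high probability, so $g_n=0$ and the threshold is not disturbed. The proof is in Section A.4.

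## 5 Examples

### 5.1 Model 1. Rare informative observations

Let the observations take values in $\{-1,0,1\}$. For $a,\lambda\in(0,1)$, set

$$\pi_1(1)=\pi_0(-1)=\frac a{1+\lambda},\qquad \pi_1(-1)=\pi_0(1)=\frac{a\lambda}{1+\lambda},\qquad \pi_0(0)=\pi_1(0)=1-a .$$

Then $L(y)=y\log(1/\lambda)$, and (R) holds whenever $\varrho/\log\lambda$ is irrational. The sign constraint $\pi_0(F^*)<0$ of [1] holds for small $\varrho$.

**Proposition 5.1 (Sharpness).** *In Model 1,*

$$\lim_{\lambda\to0}\ \liminf_{a\to0}\ \liminf_{\varrho\to0}\ \Delta(\Pi)=1-\gamma .$$

*Hence the constant in (4) is best possible.*

The proof is in Section A.5. In this limit the posterior is uniform between the last pre-change $-1$ and the first post-change $+1$. The rescaled length of that interval is a sum of two exponentials.

The same model shows that the order in (5) is correct. Fix $\lambda$ so that the inner double limit exceeds $0.4$. Both $D(\pi_1\|\pi_0)$ and $h^2$ are then constant multiples of $a$. For small $a$ and sufficiently small $\varrho$, the limiting regret $\Delta(\Pi)/m_1$ is at least a fixed multiple of $1/h^2$.

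### 5.2 Model 2. Relaxing independence

Start from any model satisfying (R), and append a binary coordinate $\Theta_n$ to each observation. Let $\Theta_n=\Theta^0_n$ for $n\le N$ and $\Theta_n=\Theta^1_n$ for $n>N$. Here $\Theta^0$ and $\Theta^1$ are stationary chains that switch state with probability $\varepsilon\in(0,1)$. They are independent of each other and of the original model.

This is a conditionally independent Markov model in the sense of [1]. The two chains have the same transition matrix, so the log ratio of the transition densities is still $L$. The increment recommended in [1, Prop. 4.5] is therefore still $F^*$, and $m_1$ and $\bar J^*(\kappa)$ do not depend on $\varepsilon$.

**Proposition 5.2 (No universal constant for Markov models).** *In Model 2 there is a constant $C'$, independent of $\varepsilon$, such that*

$$\liminf_{\kappa\to\infty}m_1\mathcal R(\kappa)\ge\tfrac12(1-p)\log(1/\varepsilon)-C' .$$

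**Proof:** Let $r=\log(1/\varepsilon)$, and take $H=\log\kappa>r$. Let $\tau$ be the first $n$ for which some $0\le k<n$ satisfies

$$S_n-S_k+r\,\mathbf 1\{k\ge1,\ \Theta_{k+1}\ne\Theta_k\}\ge H .$$

A false alarm involves only switches of $\Theta^0$. The supermartingale bound (10), applied from each starting point $k$, gives

$$\mathsf P\{\tau\le N\}\le\sum_{k\ge0}e^{-\varrho k}\big(e^{-H}+\varepsilon e^{r-H}\big)=\frac2{p\kappa}.$$

The event $\{N\ge1,\ \Theta_{N+1}\ne\Theta_N\}$ has probability $b=(1-p)/2$, and is independent of the post-change walk. Taking $k=N$ gives

$$\mathsf E[(\tau-N)_+]\le b\,u(H-r)+(1-b)\,u(H).$$

By Wald's identity and the renewal theorem, $m_1u(x)-x$ has a finite limit. So (6) yields $\limsup_\kappa[m_1J(\tau)-\log\kappa]\le C''-br$, with $C''$ independent of $\varepsilon$. Compare this with the expansion of $\bar J^*$ in Proposition 3.1. ∎

## 6 Conclusions

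In Shiryaev's model under (R), the limiting regret of CUSUM\* is the Jensen gap of the largest posterior probability, divided by $m_1$. The supremum of that gap over all models is $1-\gamma$. A telescoping correction, invisible to first-order design, can make the regret arbitrarily small.

Several questions remain. The constant in Proposition 3.4 has not been optimized. We have not determined the best telescoping term for a given window length. For Markov observations, one may ask whether a universal constant is recovered when the reflecting barrier and the threshold depend on the current state.

## A Appendix

### A.1 Cyclic shifts and Proposition 3.2

For a standard exponential $\xi$ and $a,b>0$, integration by parts gives

$$\mathsf E[f(a+b\xi)]-f(a)=b\,\mathsf E[f'(a+b\xi)].\tag{16}$$

We use this with $f(t)=\log t$ and with $f(t)=t\log t-t$.

**Lemma A.1.** *Let $Z$ be a real random walk with $Z_0=0$, independent of $\{\xi_k\}$, and let $I_n=\sum_{k=0}^n\xi_ke^{Z_k}$. Then, for $n\ge1$,*

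$$\mathsf E[\log(I_n/I_{n-1})]=\frac1n\,\mathsf E[\psi(Z_n)].$$

**Proof:** Fix steps $x_1,\dots,x_n$, extend them periodically, and let $z_k$ be their partial sums. Then $z_{k+n}=z_k+z_n$. Put

$$G_j=\mathsf E_\xi\Big[\log\sum_{k=j}^{j+n-1}\xi_ke^{z_k}\Big],\qquad I^{(j)}=\sum_{k=j}^{j+n}\xi_ke^{z_k},\qquad \ell_j=\mathsf E_\xi[\log I^{(j)}]-G_j .$$

Thus $\ell_j$ is the mean of $\log(I_n/I_{n-1})$ when the steps are $x_{j+1},\dots,x_{j+n}$.

Apply (16) to the last term of $I^{(j)}$, and then to its first term:

$$\ell_j=e^{z_{j+n}}\,\mathsf E_\xi[1/I^{(j)}],\qquad \mathsf E_\xi[\log I^{(j)}]-G_{j+1}=e^{z_j}\,\mathsf E_\xi[1/I^{(j)}].$$

Subtracting gives $G_{j+1}-G_j=(1-e^{-z_n})\ell_j$. Since $G_n-G_0=z_n$, we obtain

$$\sum_{j=0}^{n-1}\ell_j=\psi(z_n).$$

The case $z_n=0$ follows by continuity. All cyclic shifts of the steps of $Z$ have the same law, so taking expectations proves the lemma. ∎

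**Proof of Proposition 3.2:** Apply the lemma to $Z^1$. Since $\mathsf E[\log\xi_0]=-\gamma$, monotone convergence gives

$$\mathsf E[\log I_\infty]=-\gamma+\sum_{n\ge1}\frac1n\,\mathsf E[\psi(Z^1_n)].$$

This is the series in the proposition, because $Z^1_n$ has the law of $-S_n$ under $\mathsf P_1$. From $\psi(x)=e^x\psi(-x)$ and (8),

$$\mathsf E[\psi(Z^1_n);Z^1_n\le0]=\mathsf E[\psi(Z^0_n);Z^0_n\ge0].$$

The series therefore equals $\int\psi\,d\mu$, which is finite.

We now compute $\mathsf E[\log I_\infty]$ in a second way. Let $T_k=\sum_{j\ge k}\xi_jq_j$. Then $T_N/q_N$ has the law of $I_\infty$, so $\log T_N$ is integrable. With $f(t)=t\log t-t$, identity (16) gives

$$q_k\,\mathsf E_\xi[\log T_k]=\mathsf E_\xi[f(T_k)-f(T_{k+1})].$$

Since $T_k\downarrow0$ and $|f(T_k)|\le1+T_0^2$, we have $\mathsf E_\xi[f(T_k)]\to0$. Summing over $k$,

$$\mathsf E[\log T_N\mid\mathcal F_\infty]=\mathsf E_\xi[f(T_0)]=-\gamma-\mathcal Q(q).$$

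Hence $\mathsf E[\log I_\infty]=-\gamma-\mathsf E[\mathcal Q(q)]+\mathsf E[\mathcal H(q)]$. Comparing the two expressions completes the proof. ∎

### A.2 Renewal theory and Proposition 3.1

We use the following standard fact [5, Chapter 3]. Consider a non-arithmetic random walk with positive mean and finite variance. As $x\to\infty$, its overshoot at level $x$ converges in law to a variable $\chi$ having a density, and the mean overshoot converges to $\mathsf E[\chi]<\infty$. Below, $\chi$ refers to $S$ under $\mathsf P_1$.

**Lemma A.2.** *Suppose that (R) holds. Let $\{B_n\}$ be adapted and nondecreasing, with*

$$\max_{k\le n}(-S_k)\le B_n\le\log A_n .\tag{17}$$

*Put $B=\lim B_n$, $V=e^B/A\in[\Pi,1]$ and $\tau_H=\min\{n\ge0:S_n+B_n\ge H\}$. Then*

$$m_1\inf_HJ(\tau_H)=\log\kappa+C+\Delta(V)+o(1),$$

*where $C$ does not depend on $\{B_n\}$. Thresholds attaining the infimum to within $o(1)$ tend to infinity with $\kappa$.*

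**Proof:** Write $\tau=\tau_H$, $\chi_H=S_\tau+B_\tau-H$ and $V_n=e^{B_n}/A_n$. By (17), $\tau\le N+\sigma(H)$. Also $\tau\to\infty$ almost surely as $H\to\infty$.

**Step 1:** *$(\chi_H,V_\tau)$ converges in law to $(\chi,V)$, with independent coordinates.*

Fix $j$ and $\varepsilon>0$. Let $\tau'$ be the first $n>N+j$ with $S_n+B_{N+j}\ge H-\varepsilon$, and let $\chi'$ be the corresponding overshoot. Conditionally on $(N,Y_1,\dots,Y_{N+j})$, the variable $\chi'$ converges in law to $\chi$. It is therefore asymptotically independent of $V_{N+j}$.

On the event

$$\{\tau>N+j,\quad B-B_{N+j}\le\varepsilon,\quad \chi'\ge\varepsilon\}$$

we have $\tau=\tau'$ and $|\chi_H-\chi'|\le\varepsilon$. Its probability tends to one on letting $H\to\infty$, then $j\to\infty$, then $\varepsilon\to0$. Since $V_n\to V$ almost surely, the claim follows.

**Step 2:** *False alarms.* We have $R_\tau=e^{H+\chi_H}/V_\tau\ge e^H$. By (7),

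$$\mathsf P\{\tau\le N\}=\mathsf E\Big[\frac1{1-p+pR_\tau}\Big]\le\frac{e^{-H}}p .\tag{18}$$

Step 1 and bounded convergence give

$$e^H\,\mathsf P\{\tau\le N\}\to p^{-1}\,\mathsf E[e^{-\chi}]\,\mathsf E[V].$$

**Step 3:** *Delay.* Wald's identity, applied after time $N$, gives

$$m_1\mathsf E[(\tau-N)_+]=\mathsf E\big[H+\chi_H-(B_\tau+S_N);\ \tau>N\big].$$

On $\{\tau>N\}$ we have $0\le B_\tau+S_N\le-\log q_N$. On the same event, $\chi_H$ is at most the overshoot at $\sigma(H)$ plus $-\log q_N$. These bounds give uniform integrability along any sequence $H\to\infty$. Using (18) and $B+S_N=\log V-\log q_N$, we obtain

$$m_1\mathsf E[(\tau-N)_+]=H+\mathsf E[\chi]+\mathsf E[\log q_N]-\mathsf E[\log V]+o(1).$$

**Step 4:** *Optimization.* By (6), there are constants $C_1$ and $C_2>0$, not depending on $\{B_n\}$, such that

$$m_1J(\tau_H)=H+C_1-\mathsf E[\log V]+o(1)+[1+o(1)]\,C_2K\,\mathsf E[V]\,e^{-H}.$$

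The error terms vanish as $H\to\infty$ and do not depend on $\kappa$.

The probability $\mathsf P\{\tau_H\le N\}$ is positive and nonincreasing in $H$. Bounded thresholds therefore have cost of order $\kappa$, and can be ignored. The lemma follows from $\min_H(H+be^{-H})=1+\log b$ and $\log K=\log\kappa-\log p+o(1)$. ∎

**Proof of Proposition 3.1:** The upper extreme in (17) gives Shiryaev's optimal rule, with $V=1$. The lower extreme gives CUSUM, with $V=\Pi$. This proves both expansions.

It remains to show that $\Pi$ is not constant. Suppose that $\Pi=1/s$ almost surely. Applying (9) on $\{N=0\}$, and using the independence of $N$ and $Z^1$, shows that $\Sigma_1=s$ almost surely on $\{M_1=0\}$. That event has probability $c_1>0$. On $\{N=1,M_1=0\}$, formula (9) then gives

$$s=\frac{e^x+s}{\max\{1,e^x\}},\qquad x=F^*(Y_1).$$

The right side exceeds $s$ for $x\le0$, and is strictly decreasing for $x>0$. So $F^*$ is constant $\pi_0$-almost surely, which contradicts $\pi_0\ne\pi_1$. ∎

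### A.3 Ladder estimates and Proposition 3.4

**Lemma A.3.** *Let $U$ be uniform on $(0,1)$, and let $\tau_H$ be the rule (1) with increment $F^*$. Then*

(i) $u(x)\le(1+x)_+/c$ *for all real $x$.*

(ii) $\mathsf E[(c\Sigma_i)\wedge t]\le\mathsf E[U^{-1}\wedge t]$ *for $t>0$ and $i=0,1$.*

(iii) $e^H\,\mathsf P\{\tau_H\le N\}\le2c/p$ *for all real $H$.*

**Proof:** We first show that, for $x>0$ and $i=0,1$,

$$c\sum_{n\ge0}\mathsf E\Big[e^{Z^i_n};\ \max_{l\le n}Z^i_l<x\Big]=\mathsf E[e^{M_i};M_i<x].\tag{19}$$

For $i=1$, split each finite path at the first time its maximum is attained. The sum factors as $\alpha\alpha'$, where

$$\alpha=\sum_{j\ge0}\mathsf E\big[e^{Z^1_j};\ Z^1_j<x,\ Z^1_l<Z^1_j\text{ for }l<j\big],\qquad \alpha'=\sum_{n\ge0}\mathsf E\big[e^{Z^1_n};\ Z^1_l\le0\text{ for }l\le n\big].$$

Splitting the infinite path in the same way gives $c_1\alpha=\mathsf E[e^{M_1};M_1<x]$. By (8) and reversal of the steps,

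$$\alpha'=\sum_n\mathsf P\{Z^0_l\ge0\text{ for }l\le n\}=\sum_n\mathsf P\{Z^0_n\ge Z^0_l\text{ for }l\le n\}.$$

Multiplying the $n$th term by $c_0$ gives the probability that $Z^0$ attains its maximum for the last time at $n$. So $c_0\alpha'=1$, which proves (19) for $i=1$. For $i=0$, split at the last maximum instead, and interchange strict and weak inequalities.

*Part (i).* For $x\le0$ we have $u(x)=0$. For $x>0$,

$$u(x)=\sum_{n\ge0}\mathsf P_1\Big\{\max_{l\le n}S_l<x\Big\}.\tag{20}$$

By (8), this is the sum in (19) with $i=0$. Hence $c\,u(x)\le\mathsf E[e^{M_0}\wedge e^x]\le1+x$, by (10).

*Part (ii).* The case $t\le1$ is trivial. For $t=e^x>1$, identity (19) gives

$$\mathsf E[c\Sigma_i;M_i<x]\le\mathsf E[e^{M_i};M_i<x].$$

Adding $t\,\mathsf P\{M_i\ge x\}$ to each side gives $\mathsf E[(c\Sigma_i)\wedge t]\le\mathsf E[e^{M_i}\wedge t]$. Now apply (10).

*Part (iii).* Since $c\ge p$, we may assume $H>0$. A false alarm requires a time $k\le N$ with two properties. First, $S_k<S_l$ for all $l<k$. Second, the walk $S_{k+\cdot}-S_k$ reaches $[H,\infty)$ before it becomes negative and before the change.

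By reversal of the steps, the expected number of $k\le N$ with the first property is

$$\sum_{k\ge0}e^{-\varrho k}\,\mathsf P_0\{S_l<0\text{ for }1\le l\le k\}=c_0/p .$$

Let $b$ be the $\mathsf P_1$-probability that $S$ reaches $[H,\infty)$ before becoming negative. By (8), the conditional probability of the second property is at most $e^{-H}b$. The strong Markov property and (10) give $c_1\ge b(1-e^{-H})$. Hence

$$(e^H-1)\,\mathsf P\{\tau_H\le N\}\le c/p .$$

Adding $\mathsf P\{\tau_H\le N\}\le1\le c/p$ proves (iii). ∎

**Proof of Proposition 3.4:** Set

$$\theta=\frac p{2c^2},\qquad H=\sup\{x\in\mathbb R:u(x)+\theta e^x\le K\},\qquad v=K-\theta e^H .$$

By (20), $u$ is nondecreasing and left-continuous. Thus $u(H)\le v\le u(x)$ for every $x>H$. If $H<0$, then $\tau_H$ coincides with the rule with threshold zero.

**Step 1:** *Upper bound for CUSUM.* Since $\tau_H\le N+\sigma(H)$, formula (6) and Lemma A.3 (iii) give

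$$\begin{aligned}J(\tau_H)+1&\le v\,\mathsf P\{\tau_H>N\}+K\,\mathsf P\{\tau_H\le N\}\\&=v+\theta e^H\,\mathsf P\{\tau_H\le N\}\le v+1/c .\end{aligned}\tag{21}$$

**Step 2:** *Lower bound for any policy $\tau$.* Let $y=H-(S_\tau-S_N)$, and fix $x>H$. On $\{\tau>N\}$, the time $\sigma(x)$ is at most $\tau-N$ plus the time needed after $\tau$ to gain a further $y+x-H$. The strong Markov property gives

$$u(x)\,\mathsf P\{\tau>N\}\le\mathsf E[(\tau-N)_+]+\mathsf E[u(y+x-H);\tau>N].$$

Apply Lemma A.3 (i) and let $x\downarrow H$:

$$v\,\mathsf P\{\tau>N\}\le\mathsf E[(\tau-N)_+]+c^{-1}\,\mathsf E[(1+y)_+;\tau>N].\tag{22}$$

For every $w>0$ we have $(1+y)_+\le e^y/w+(\log w)_+$. Choose $w=2c/q_N$. Then

$$\frac{e^y}w=\frac{e^H}{2c\,e^{S_\tau}A}\le\frac{e^H}{2cR_\tau}.$$

By (7),

$$\mathsf E[R_\tau^{-1};\tau>N]=\mathsf E\Big[\frac{p(R_\tau-1)}{R_\tau(1-p+pR_\tau)}\Big]\le p\,\mathsf P\{\tau\le N\}.$$

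Consequently $c^{-1}\mathsf E[e^y/w;\tau>N]\le(K-v)\,\mathsf P\{\tau\le N\}$. Substituting in (22) and using (6),

$$v\le J(\tau)+1+c^{-1}\,\mathsf E[(\log w)_+].\tag{23}$$

**Step 3:** *Bounding $\mathsf E[(\log w)_+]$.* Let $\phi(s)=s/e$ for $0\le s\le e$, and $\phi(s)=\log s$ for $s\ge e$. This function is increasing and concave, and it dominates $(\log s)_+$.

For each $b\ge0$, the function $s\mapsto\phi(b+2s)$ is a constant plus a positive mixture of the functions $s\wedge t$. By (9), $w\le2c\Sigma_0+2c\Sigma_1$, and the two terms are independent. We may therefore apply Lemma A.3 (ii) to one term at a time. With $U_0,U_1$ independent and uniform,

$$\mathsf E[(\log w)_+]\le\mathsf E\Big[\phi\Big(\frac2{U_0}+\frac2{U_1}\Big)\Big]=\log2+2+\mathsf E[\log(U_0+U_1)]\le2+\log2 .$$

The equality holds because the argument of $\phi$ is at least $4$. The last step is Jensen's inequality.

Combining this with (21) and (23) gives $J(\tau_H)-J(\tau)\le(3+\log2)/c$ for every policy $\tau$. Finally, $c\ge h^2$ by Lemma 2.1. ∎

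### A.4 Proof of Proposition 4.1

Take $g$ from (15), so that $g_0=0$ and $0\le g_n\le\min\{r,\log R_n\}$. The CUSUM statistic for (14) is

$$\mathcal X_n=S_n+B_n-g_n,\qquad B_n=\max_{k\le n}(g_k-S_k).$$

The sequence $\{B_n\}$ satisfies (17). Let $\tau_H$ and $V=V^{(r)}$ be as in Lemma A.2, and let $\tau'_H$ be the CUSUM stopping time. Then $\tau_H\le\tau'_H\le\tau_{H+r}$, and $\tau'_H=\tau_H$ whenever $g_{\tau_H}=0$.

**Step 1:** *Comparison of the two rules.* Since $B_n$ is nondecreasing, on $\{\tau_H>N\}$ we have

$$\mathsf E[\tau_{H+x}-\tau_H\mid N,\mathcal F_{\tau_H}]\le u(x),\qquad x>0.\tag{24}$$

On $\{\tau_H\le N\}$, use $(\tau'_H-N)_+\le\sigma(H+r)$ and (18). Stopping later cannot increase the probability of false alarm. Hence, for every $\kappa$,

$$J(\tau'_H)\le J(\tau_H)+u(r)\,\mathsf P\{g_{\tau_H}>0\}+u(H+r)\,e^{-H}/p .$$

The last term vanishes as $H\to\infty$, by Lemma A.3 (i).

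**Step 2:** *The correction is usually zero at the alarm.* Let $s=\tau_{H-r-1}$. With probability tending to one as $H\to\infty$, we have $s>N$ and $B-B_{s-1}\le1$. In that case the inequalities

$$S_{s-1}+B_{s-1}<H-r-1,\qquad S_{\tau_H}+B_{\tau_H}\ge H$$

imply $S_{\tau_H}-S_{s-1}>r$.

If also $\tau_H-s<r^3$, then the index $s-1$ lies in the window of (15). So $\widehat R_{\tau_H}>e^r$ and $g_{\tau_H}=0$. Markov's inequality and (24) now give

$$\limsup_{H\to\infty}\mathsf P\{g_{\tau_H}>0\}\le u(r+1)/r^3 .$$

**Step 3:** *Conclusion.* Steps 1 and 2, with Lemma A.2, give

$$\limsup_{\kappa\to\infty}\big[\bar J^*(\kappa;F)-J^{\rm opt}(\kappa)\big]\le\frac{\Delta(V^{(r)})}{m_1}+\frac{u(r)\,u(r+1)}{r^3}.$$

The second term is $O(1/r)$, by Lemma A.3 (i).

For the first term, fix $k$. Once $r^3\ge k$ and $e^r\ge R_k$, we have $g_k-S_k=\log A_k$, so $V^{(r)}\ge A_k/A$. Hence $V^{(r)}\to1$ almost surely as $r\to\infty$. Since $\Pi\le V^{(r)}\le1$ and $\log\Pi$ is integrable, dominated convergence gives $\Delta(V^{(r)})\to0$. ∎

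### A.5 Proof of Proposition 5.1

Extend $\Delta$ to all positive random variables by

$$\Delta(V)=\inf_{t>0}\mathsf E[tV-1-\log(tV)].$$

This agrees with the earlier definition when $V$ and $\log V$ are integrable.

The functional $\Delta$ is lower semicontinuous under convergence in law on $(0,\infty)$. Indeed, realize the convergence almost surely, and pass to a subsequence along which near-minimizers $t_n$ converge in $[0,\infty]$. The integrand is nonnegative, so Fatou's lemma applies. If the limit of $t_n$ is $0$ or $\infty$, the resulting lower bound is infinite.

It therefore suffices to identify the limit law of $\Pi$, up to scale, at each of the three stages.

*The limit $\varrho\to0$.* Realize the symbols on the two sides of the change as infinite i.i.d. sequences not depending on $\varrho$. Then

$$Z^0_k=\bar Z^0_k+\varrho k\quad(k\le N),\qquad Z^1_k=\bar Z^1_k-\varrho k,$$

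where the walks $\bar Z^i$ do not depend on $\varrho$ and have negative drift. Also $N\to\infty$ in probability. By the strong law and dominated convergence, $M_i$ and $\Sigma_i$ converge in probability to the corresponding functionals of $\bar Z^i$. Let $\bar\Pi$ be the resulting limit in (9).

*The limit $a\to0$.* Deleting the zero steps from $\bar Z^i$ leaves a walk $W^i$. Its steps equal $\log\lambda$ with probability $1/(1+\lambda)$, and $-\log\lambda$ otherwise.

The holding time of $\bar Z^i$ at the $j$th position of $W^i$ is geometric. It can be written $\lceil\xi^i_j/s\rceil$, where $s=-\log(1-a)$ and the $\xi^i_j$ are independent standard exponentials, independent of $W^0,W^1$. Since $\sum_je^{W^i_j}<\infty$, almost surely

$$\frac{\bar\Pi}s\longrightarrow V_\lambda:=\frac{\max_{i,j}e^{W^i_j}}{\sum_{i,j}\xi^i_j\,e^{W^i_j}} .$$

*The limit $\lambda\to0$.* We have $\mathsf E[e^{W^i_j/2}]=\big(2\sqrt\lambda/(1+\lambda)\big)^j$, and the sum of these over $j\ge1$ tends to zero. So the total contribution of the terms with $j\ge1$ vanishes in probability. Hence $V_\lambda$ converges in law to $1/G$, where $G=\xi^0_0+\xi^1_0$ has density $xe^{-x}$.

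Since $\mathsf E[1/G]=1$ and $\mathsf E[\log G]=1-\gamma$, we have $\Delta(1/G)=1-\gamma$. Scale invariance and lower semicontinuity give the lower bound in Proposition 5.1. The upper bound is (13). ∎
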